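# A conditional cubic lower bound and a matching algorithm for the dynamic minmax regret vertex p-center location problem on tree networks

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the minmax regret $p$-center location problem on a tree with $n$ vertices whose vertex weights and edge lengths are linear functions of one parameter. For one facility, the vertex problem is known to be solvable in $O(n^3)$ time. We show that the exponent 3 is the correct one when $p$ is part of the input, assuming the Strong Exponential Time Hypothesis. Under this hypothesis, the optimal value of neither the vertex nor the absolute problem can be computed in $O(n^{3-\varepsilon})$ time. For the vertex problem we give an exact randomized algorithm whose expected time is $n^3$ times a polynomial in $\log n$ and the bit length of the coefficients. Without any hypothesis, we show that the optimal value of the vertex 3-center problem on an unweighted tree can have $\Omega(n^3)$ breakpoints.

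**Keywords** Minmax regret · Robust optimization · Center problem · Conditional lower bound

**Mathematics Subject Classification** 90C27 · 90C17 · 68Q17

## 1 Introduction

The $p$-center location problem asks for $p$ facilities on a network such that the largest weighted distance from a customer to its nearest facility is as small as possible. When the data change over time and the facilities cannot move, a placement can be judged by its maximum regret. This is the largest amount by which its cost ever exceeds the cost of the placement that is best at that moment.

Kariv and Hakimi (1979) solved the classical problem on trees in polynomial time. Megiddo and Tamir (1983) obtained nearly linear algorithms, and Wang and Zhang (2021) reached $O(n\log n)$ time for every $p$.

Kouvelis et al. (1993) applied the minmax regret criterion to the 1-median of a tree. Averbakh and Berman (1997) treated the $p$-center problem with interval weights. The 1-center of a tree with interval weights and lengths was studied by Averbakh and Berman (2000) and by Burkard and Dollani (2002). Fujie et al. (2020) considered sink location on paths with weights that depend on one parameter.

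The closest work is that of Seyyedi Ghomi and Baroughi (2022), whose model we use. They let all weights and lengths of a tree be linear in a parameter $t$. For the minmax regret 1-center problem they gave the time bounds $O(n^3)$ in the vertex case and $O(n^5)$ in the absolute case. In a related model, where customers move linearly on a fixed tree, Durocher and Paul (2009) showed that the motion of a 2-center can have quadratic complexity. We know of no earlier bounds for the dynamic minmax regret problem with an arbitrary number of facilities. The direct approach solves a classical problem on each of $O(n^4)$ parameter intervals and takes about $n^5$ time.

In this paper, we determine how far the cubic bound of Seyyedi Ghomi and Baroughi extends. Up to factors polynomial in $\log n$ and the bit length, it holds in expectation for any number of facilities. In this generality its exponent cannot be lowered unless the Strong Exponential Time Hypothesis fails. The hard instances have a nearly linear number of facilities, so the lower bound says nothing about $p=1$. It does not rely on the 3SUM or APSP hypotheses, which were refuted by Alman and Vassilevska Williams (2026).

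Section 2 contains the definitions and the known results that we use. In Sect. 3, we construct a tree with cubically many breakpoints and prove the lower bound for the vertex problem. Section 4 carries the lower bound over to the absolute problem. Section 5 shows how to solve many classical problems together, and Sect. 6 uses this in the algorithm for the vertex problem. Section 7 concludes the paper.

## 2 Problem statement

Let $T=(V,E)$ be a tree with $n$ vertices, and let $t$ range over an interval $[l,u]$ with $l<u$. Every vertex $v$ has a linear weight $w_v(t)$, which may be negative. Every edge has a linear length that is positive on $[l,u]$. We write $d^t$ for the distance at time $t$. For a nonempty set $X\subseteq V$ with $|X|\le p$, put

$$f(X,t)=\max_{v\in V}w_v(t)\,d^t(v,X),\qquad f^*(t)=\min_X f(X,t).$$

The dynamic robust vertex $p$-center location problem with minmax regret criterion is

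$$R^*=\min_X R(X),\qquad R(X)=\max_{t\in[l,u]}\bigl(f(X,t)-f^*(t)\bigr). \tag{1}$$

In the absolute problem, facilities may also lie inside edges, both in (1) and in the definition of $f^*$. Such a facility divides its edge in a ratio that does not depend on $t$.

We say that $x$ *serves* $v$ at the point $(t,r)$ if $w_v(t)d^t(v,x)<r$. The point $(t,r)$ is *feasible* if at most $p$ facilities can serve all vertices there, that is, if $f^*(t)<r$.

We assume that $l$, $u$ and all coefficients are integers of at most $\beta$ bits. The notation $\tilde O$ hides factors polynomial in $\beta+\log n$. Our algorithm meets only roots of integer polynomials of bounded degree with coefficients of $O(\beta+\log n)$ bits. Such numbers can be compared in $\tilde O(1)$ time, and two distinct ones differ by at least $2^{-O(\beta+\log n)}$ (Basu et al. 2006). We call this the *separation bound*.

The Strong Exponential Time Hypothesis (SETH) goes back to Impagliazzo and Paturi (2001). It states that for every $\varepsilon>0$ there is a $k$ such that no bounded-error randomized algorithm solves $k$-SAT with $N$ variables in $O(2^{(1-\varepsilon)N})$ time.

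In the 3-orthogonal vectors problem, we are given vectors $A_a,B_b,C_s\in\{0,1\}^m$ for $0\le a,b,s<M$. We must decide whether there is an *orthogonal triple* $(a,b,s)$, which means that $A_a[k]B_b[k]C_s[k]=0$ for $k=1,\dots,m$. Splitting the variables of a formula into three equal parts and using one coordinate for each clause gives the following lemma.

**Lemma 2.1** (Williams 2005) *If the 3-orthogonal vectors problem can be solved in $M^{3-\varepsilon}m^{O(1)}$ time for some $\varepsilon>0$, then SETH fails.*

We also need a weak form of the standard bounds for envelopes.

**Lemma 2.2** (Sharir and Agarwal 1995) *The upper envelope of $N$ polynomials of degree at most two, each restricted to an interval, has $O(N\log N)$ pieces. It can be constructed with $O(N\log^2N)$ operations.*

## 3 Lower bound for the dynamic robust vertex p-center location problem

Fix an instance of the 3-orthogonal vectors problem with $M\ge2$. We build a tree from two parts, a *chain* and a *clock*. The time $t$ encodes three digits $b,a,s$. At a suitable radius, the chain needs one facility fewer when these digits form an orthogonal triple. The clock makes the cost of a fixed placement follow that radius. Reading a parameter digit by digit is an idea from the lower bounds for parametric shortest paths (Carstensen 1983; Mulmuley and Shah 2001), although the gadgets here are different.

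Put

$$W=40M,\quad P=16(MW)^2,\quad K=P^2,\quad \Delta=P^4,\quad \Lambda=P^5,\quad U=\Lambda^2,\quad \kappa=4/P,$$

$$[l,u]=[-4MP,\,MP],\qquad r_0(t)=2U+(2+\kappa)\Lambda t.$$

Serving *at time $t$ and level $z$* means serving at the point $(t,r_0(t)+z)$. Levels always satisfy $|z|\le K$.

### 3.1 The chain

A *layer* is a finite set of real positions. It is realized as a path that visits the positions in increasing order, with their differences as edge lengths. The spine of the chain consists of the layers

$$H_0,S_1,H_1,\dots,S_{3m},H_{3m}.$$

The last vertex of each layer is joined to the first vertex of the next by an edge called a *link*. The vertices of the layers $S_j$ are *sites*. For $k=1,\dots,m$, let

$$S_{3k-2}=\{KbP:0\le b<M\},\qquad S_{3k-1}=\{-W,W\}\cup\{10s:C_s[k]=0\},\qquad S_{3k}=\{0\}.$$

Each $H_j$ carries leaves, which we call its *clients*. A client $i$ is specified by two linear functions

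$$\lambda_i(t)=\lambda_i(0)+\theta_jt,\qquad \mu_i(t)=\mu_i(0)+\theta'_jt,$$

whose slopes depend only on $j$. They are listed in Table 1. The entry "never" stands for the constant term $3\Delta$, and "always" stands for the constant term $-\Delta$. Slopes that the table does not determine are zero.

**Table 1** The clients of the chain, for $k=1,\dots,m$

| Layer | Client | $\lambda(t)$ | $\mu(t)$ |
|---|---|---|---|
| $H_{3k-3}$ | starter | never | $-K(t+W/4)$ |
| $H_{3k-2}$ | $a=0,\dots,M-1$ | $K(t-aW+5W/8)$ | $2aW-2-2W(1-A_a[k])$ |
| $H_{3k-2}$ | $a=M$ | $K(t-MW+5W/8)$ | never |
| $H_{3k-1}$ | $b=0,\dots,M-1$ | $2(t-bP)-2-2W(1-B_b[k])$ | $K(bP+P/2-t)$ |
| $H_j$, $j>0$ | left anchor | always | never |
| $H_j$, $j<3m$ | right anchor | never | always |

Client $i$ is attached at position $(\lambda_i(0)-\mu_i(0))/2$ by an edge of length $r_0(t)-U+(\lambda_i(0)+\mu_i(0))/2$. These positions make up $H_j$. We choose the link lengths so that a position $h\in H_j$ has distance $U+\theta_jt+h-\xi$ from $\xi\in S_j$, and distance $U+\theta'_jt+\xi-h$ from $\xi\in S_{j+1}$. All vertices of the chain have weight one. Adding the lengths shows that, for a client $i$ of $H_j$ at time $t$ and level $z$,

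$$\xi\in S_j\text{ serves }i\iff\lambda_i(t)-\xi<z,\qquad \xi\in S_{j+1}\text{ serves }i\iff\mu_i(t)+\xi<z. \tag{2}$$

Since $K|t|+|\xi|+|z|\le6MP^3<\Delta/1000$, the words "never" and "always" have their intended meaning in (2). Every link and every client edge has length within $P^8$ of $U=P^{10}$, and every layer has total length below $P^8$.

A *transversal* is a set that consists of one site from each $S_j$. It is within distance $1.1U$ of every spine vertex.

**Lemma 3.1** *A set consisting of one vertex from each $H_j$ is within distance $1.1U$ of every vertex of the chain. If at most $3m$ vertices of the chain serve all clients at some time and level, then they form a transversal.*

*Proof* The first claim follows from the lengths. For the second, divide the chain into $6m+1$ consecutive zones: the layers $S_j$, and the layers $H_j$ together with their clients. A client is at distance more than $2.9U$ from every vertex outside its own zone and the two adjacent zones. The anchors therefore force a facility into one of any two consecutive zones. A path with $6m+1$ nodes has only one vertex cover of size at most $3m$, and here it is $S_1,\dots,S_{3m}$. □

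We call $t$ *admissible* if

$$t=bP+aW+\sigma\quad\text{with integers }0\le a,b<M\text{ and }-W/2\le\sigma<W/2.$$

This representation is unique. The time $l$ is not admissible.

**Lemma 3.2**

1. *Suppose that a transversal serves all clients at time $t$ and level $z$. Then $t$ is admissible, and $\delta=z-2aW-\sigma$ exceeds $-2W-2$.*
2. *Suppose in addition that $\delta\le1$. Then for every $k$ with $A_a[k]=B_b[k]=1$ there is an $s$ with $|\sigma-10s|<3$ and $C_s[k]=0$. In particular, an orthogonal triple exists.*
3. *If $(a,b,s)$ is orthogonal, then some transversal serves the whole chain at time $bP+aW+10s$ and level $2aW+10s-1$.*

*Proof* 1. Fix $k$, and let $KbP$ and $\xi$ be the chosen sites of $S_{3k-2}$ and $S_{3k-1}$. The site $KbP$ must serve both the starter of $H_{3k-3}$ and client $M$ of $H_{3k-2}$. By (2), this gives

$$-W/2<t-bP<MW-W/2.$$

Thus $t$ is admissible, with this value of $b$. Client $a$ of $H_{3k-2}$ is not served by $KbP$, since $K(\sigma+5W/8)>K$. Client $b$ of $H_{3k-1}$ is not served from $S_{3k}$, since $bP+P/2-t>1$. Both are therefore served by $\xi$, and (2) yields

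$$\sigma-\delta-2-2W(1-B_b[k])<\xi<\sigma+\delta+2+2W(1-A_a[k]). \tag{3}$$

Hence $\delta>-2W-2$.

2. If $A_a[k]=B_b[k]=1$, then (3) gives $|\xi-\sigma|<3$. This excludes $\xi=\pm W$, so $\xi=10s$ with $C_s[k]=0$. At most one $s$ satisfies $|\sigma-10s|<3$. Thus the same $s$ works for all such $k$, and $(a,b,s)$ is orthogonal. If there is no such $k$, then any $s$ will do.

3. Here $\sigma=10s\in[0,W/4]$. For each $k$, choose $KbP\in S_{3k-2}$ and $0\in S_{3k}$. The first site serves the starter and the clients $a'>a$ of $H_{3k-2}$. The second serves the clients $b'<b$ of $H_{3k-1}$. Every transversal serves the anchors. A site $\xi\in S_{3k-1}$ serves the remaining clients if, for all $a'\le a$ and $b'\ge b$,

$$\sigma-1-2(b'-b)P-2W(1-B_{b'}[k])<\xi<\sigma+1+2(a-a')W+2W(1-A_{a'}[k]).$$

These inequalities hold for $\xi=\sigma$ if $C_s[k]=0$, for $\xi=W$ if $A_a[k]=0$, and for $\xi=-W$ if $B_b[k]=0$. □

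For one facility, $f^*$ is a lower envelope of $O(n^2)$ parabolic arcs, so it has $O(n^2\log n)$ pieces. The chain shows that three facilities behave differently.

**Theorem 3.3** *There are trees with $n$ vertices, unit weights and positive linear edge lengths on which the optimal value $f^*(t)$ of the vertex 3-center problem has $\Omega(n^3)$ breakpoints.*

*Proof* Take the chain with $m=1$, all $A_a=B_b=1$ and all $C_s=0$. It has $O(M)$ vertices. Fix $a,b$, put $t=bP+aW+\sigma$, and consider

$$f^*(t)-\bigl(r_0(t)+2aW+\sigma\bigr).$$

By Lemmas 3.1 and 3.2, for $0\le s<M$ this difference is negative at $\sigma=10s$ and positive at $\sigma=10s+5$. The subtracted function is linear, so $f^*$ has at least $2M-2$ breakpoints with $0<\sigma<W/4$. The $M^2$ choices of $(a,b)$ give disjoint time intervals. □

### 3.2 The clock

For $j\in\{1,3\}$ and $0\le b<M$, define the linear function

$$\varphi_{j,b}(t)=j(t-bP)+\kappa\bigl((t-bP)^2-t^2\bigr)=j(t-bP)-8bt+4b^2P.$$

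The clock is a path $q_0,\dots,q_{M-1}$ with unit weights and edges of length $W$, together with the following leaves for $0\le a,b<M$:

- a leaf $c_a$ of weight $1+t/\Lambda$, joined to $q_a$ by an edge of length $U+\kappa\Lambda t$;
- a leaf of weight 3, joined to $q_0$ by an edge of length $U+\varphi_{1,b}(t)$;
- a leaf of weight 3, joined to $q_{M-1}$ by an edge of length $U+\varphi_{3,b}(t)-(M-1)W$.

These leaf edges also have lengths within $P^8$ of $U$. Let $\mathcal O$ be the set of the $2M$ leaves of weight 3. At any level, such a leaf is served by no vertex other than itself.

The cost of $\mathcal O$ on the clock is attained at a leaf $c_a$. It equals

$$r_1(t)=(1+t/\Lambda)\bigl(2U+\kappa\Lambda t+\psi(t)\bigr),$$

where

$$\psi(t)=\max_a\min\Bigl\{\min_b\varphi_{1,b}(t)+aW,\ \min_b\varphi_{3,b}(t)-aW\Bigr\}.$$

Expanding the product gives $r_1=r_0+\chi$ with

$$\chi(t)=\kappa t^2+\psi(t)+t\psi(t)/\Lambda.$$

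The term $\kappa t^2$ arises because weights and lengths vary together. It offsets the concavity of the minima over $b$, so the same pattern repeats for every $b$.

**Lemma 3.4** *We have $|\chi(t)|\le K/2$ on $[l,u]$. If $t=bP+aW+\sigma$ is admissible, then*

$$\bigl|\chi(t)-2aW-\min\{\sigma,3\sigma\}\bigr|\le1/2.$$

*Proof* On $[l,u]$ we have $|\psi(t)|\le52M^2P$, $\kappa t^2\le64M^2P$ and $|t\psi(t)/\Lambda|\le1/4$. This proves the first claim.

Let $\tau=aW+\sigma$, so that $|\tau|\le MW$. The parabola $jy+\kappa y^2$ has its minimum at $y=-jP/8$. The nearest member of $\tau+P\mathbb Z$ to this point is $\tau$. Hence

$$\kappa t^2+\psi(t)=\kappa\tau^2+\max_{a'}\min\{\tau+a'W,\ 3\tau-a'W\}.$$

With $e=a'-a$, the inner minimum is $2aW+\min\{\sigma+eW,\,3\sigma-eW\}$. Since $|\sigma|\le W/2$, it is largest for $e=0$. Finally, $0\le\kappa\tau^2\le1/4$. □

Now we combine the two parts.

**Theorem 3.5** *Assume SETH and let $\varepsilon>0$. Consider the dynamic minmax regret vertex $p$-center problem on trees, with $p$ part of the input. Neither of the following tasks can be done in $O(n^{3-\varepsilon})$ time, even for positive weights and coefficients of $O(\log n)$ bits:*

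1. *deciding whether $R^*=0$, and hence approximating $R^*$ within any factor;*
2. *finding an optimal set of facilities.*

*Proof* 1. Join $q_0$ to a vertex of $H_0$ by an edge of length $3U$, and put $p=2M+3m+1$. No vertex is served across this edge at any level. Call the clock *bare* for $X$ if $X$ meets it exactly in $\mathcal O$. In that case $f(X,t)\ge r_1(t)$ for all $t$. The set formed by $\mathcal O$ and one vertex of each $H_j$ has cost exactly $r_1(t)$ for all $t$.

Suppose that $f(X,t)<r_1(t)$ for some $X$ and $t$. Then $X$ contains $\mathcal O$ and a further vertex of the clock. Thus at most $3m$ vertices serve the chain at level $\chi(t)$. By Lemmas 3.1, 3.2 and 3.4, the time $t$ is admissible, $\delta\le1/2$, and an orthogonal triple exists. Consequently, if there is no orthogonal triple, then $f^*=r_1$ and $R^*=0$.

Now let $(a,b,s)$ be orthogonal, and put $t_0=bP+aW+10s$. The set consisting of $\mathcal O$, the vertex $q_0$ and the transversal of Lemma 3.2(3) shows that

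$$f^*(t_0)\le r_1(t_0)-1/2. \tag{4}$$

Let $X$ satisfy $R(X)\le1$. Then $X$ serves all vertices at time $l$ and level $K$, so it contains $\mathcal O$. Since $l$ is not admissible, $X$ has at least $3m+1$ vertices in the chain. The clock is therefore bare, and (4) gives $R(X)\ge1/2$. Hence $R^*\ge1/2$.

2. Attach a second clock in the same way, and add $\eta(t)=-(t+MP)/(10MP)$ to the lengths of the edges of its leaves $c_a$. Its cost when bare is

$$r_2(t)=r_1(t)+(1+t/\Lambda)\eta(t).$$

The difference $r_2-r_1$ lies in $[-0.21,0.3]$, exceeds $0.29$ at $l$, and is negative at admissible times.

Put $p=4M+3m+2$. Let $X_i$ consist of all leaves of weight 3, one vertex of each $H_j$, and the vertex $q_0$ of the clock other than clock $i$. Then $f(X_i,t)=r_i(t)$. As in part 1, a cost below $\min\{r_1(t),r_2(t)\}$ requires a transversal, an admissible $t$ and an orthogonal triple. By Lemmas 3.2(1) and 3.4, no cost is below $r_1(t)-2W-3$.

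Thus $R^*\le R(X_1)\le2W+3$, and an optimal set $X$ serves all vertices at time $l$ and level $K$. It contains all leaves of weight 3 and at least $3m+1$ vertices of the chain, so at least one clock is bare. If clock $i$ is bare, then $R(X)\ge R(X_i)$.

If there is no orthogonal triple, then $f^*=\min\{r_1,r_2\}$, so $R(X_1)\le0.21<R(X_2)$. Hence clock 1 is bare for every optimal set.

If there is an orthogonal triple, then (4) gives $R(X_1)\ge1/2$. The regret of $X_2$ is smaller than that of $X_1$ at admissible times, and is at most $0.3$ at all other times. Hence $R(X_2)<R(X_1)$, and clock 1 is bare for no optimal set. Thus any optimal set reveals the answer.

Both trees have $O(Mm)$ vertices and can be built in nearly linear time. Multiplying the lengths by $10MP$ and the weights by $\Lambda$ makes all coefficients integers of $O(\log M)$ bits. Lemma 2.1 completes the proof. □

## 4 Lower bound for the dynamic robust absolute p-center location problem

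The chain uses the fact that no facility can stand between two sites. In the absolute problem we obtain the same effect from additional clients, one for each gap between sites.

Double all functions in Table 1. The constant terms for "never" and "always" become $6\Delta$ and $-2\Delta$. Replace each layer $S_j=\{\xi_1<\dots<\xi_h\}$ by three consecutive layers $S',H',S''$. Each of $S'$ and $S''$ is a single edge with end positions $\pm4\Delta$. The layer $H'$ has slopes zero, two anchors, and clients $i=0,\dots,h$ with

$$\lambda_i=2\xi_{i+1},\qquad\mu_i=-2\xi_i,$$

where $\mu_0$ and $\lambda_h$ are "never". The lengths are defined as in Sect. 3.1. Then (2) holds for all points of the edges $S'$ and $S''$.

**Lemma 4.1** *At any time and level, at most $6m$ points can serve all clients of the new chain if and only if some transversal serves all clients of the original chain.*

*Proof* Define zones as in Lemma 3.1, and assign each open link to the adjacent zone that has clients. From the point of view of a client, a point beyond the far end of an adjacent edge $S'$ or $S''$ is worse than that end. By (2), that end does not serve the client. The anchors therefore again force a vertex cover of the zones. So a solution with at most $6m$ points has exactly one point on each edge $S'$ and $S''$.

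Let $x'\in S'$ and $x''\in S''$ be two such points. Client $0$ of $H'$ must be served by $x'$, and client $h$ by $x''$. Hence, for some $i$, client $i-1$ is served by $x'$ and client $i$ by $x''$. This means that

$$x'>2\xi_i-z,\qquad x''<2\xi_i+z. \tag{5}$$

Consider an original client with original functions $\lambda,\mu$. If $2\mu(t)+x'<z$, then (5) gives $\mu(t)+\xi_i<z$. If $2\lambda(t)-x''<z$, then (5) gives $\lambda(t)-\xi_i<z$. The sites $\xi_i$ therefore form the required transversal.

Conversely, for each site $\xi_i$ of a transversal, choose $x'$ and $x''$ that satisfy (5) with sufficiently small slack. They serve all clients of $H'$ and all clients that were served by $\xi_i$. □

**Theorem 4.2** *Assume SETH and let $\varepsilon>0$. The optimal value of the dynamic minmax regret absolute $p$-center problem on trees, with $p$ part of the input, cannot be computed in $O(n^{3-\varepsilon})$ time. This holds even for positive weights and coefficients of $O(\log n)$ bits.*

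*Proof* Join the new chain to one clock as before. Raise the weights of the leaves in $\mathcal O$ to $300U$, and put $p=2M+6m+1$. Assign one half of the joining edge to the clock and the other half to the zone of $H_0$. No point serves a leaf of the other part.

As before, there is a set of cost $r_1(t)$ for all $t$. Any set that serves all vertices at some level has a point within distance $0.007$ of each leaf in $\mathcal O$. These points stay within distance $0.008$ of their leaves at all times. If the clock contains no further point, then the cost is at least $r_1(t)-0.01$ for every $t$.

A cost below $r_1(t)-0.01$ therefore leaves at most $6m$ points for the chain. By Lemmas 4.1, 3.2 and 3.4, an orthogonal triple then exists. So $R^*\le0.01$ if there is none.

If there is one, then (4) still holds. A set of regret at most 1 needs $6m+1$ points in the chain at time $l$, so the clock contains no further point. Hence $R^*\ge0.49$. We scale the data and apply Lemma 2.1 as in Theorem 3.5. □

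## 5 The classical vertex p-center location problem along a parabola

From now on $T$ is an arbitrary dynamic tree, facilities are vertices, and the notation of the constructions is no longer used. Testing the feasibility of one point $(t,r)$ takes linear time. We show that many points on a parabola can be tested faster together than separately. Points with $r\le0$ are infeasible, so we assume $r>0$.

We first recall the covering procedure of Kariv and Hakimi (1979) in a convenient form. Root $T$, and let $D_v$ be the distance from the root to $v$ at time $t$. The procedure moves *tokens* towards the root. A token at $v$ has a coordinate $y$ and is of one of two types:

- a *supply* is an open facility at the end of a pendant edge of length $y-D_v$ at $v$;
- a *demand* is a customer who needs a facility at distance less than $D_v-y$ from $v$.

Initially every $v$ holds a demand with $y=D_v-r/w_v(t)$. If $w_v(t)\le0$, we use instead a negative integer whose absolute value exceeds the total length of $T$ at all times. There are two rules.

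**Merge at $v$.** Of two supplies, keep the one with smaller coordinate. Of two demands, keep the one with larger coordinate. Of a supply and a demand, keep the supply if their coordinates sum to less than $2D_v$, and keep the demand otherwise.

**Move from $v$ to its parent $v'$.** This rule applies when $v$ has become a leaf with a single token. If the token is a demand with $y\ge D_{v'}$, open $v$ and replace the token by a supply with coordinate $D_v$. In either case, pass the token to $v'$ and delete $v$.

Both rules preserve the number of opened facilities plus the number still needed. The only case of a merge that needs comment is the removal of a supply by a demand. That demand forces another facility closer to $v$, which makes the supply useless. In a move, either $v$ is the only vertex that satisfies the demand, or $v'$ is at least as useful as $v$. At the root, one more facility is needed exactly when the last token is a demand.

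We will express both rules as maps of one form. A *collapse* with period $\Theta$ is given by numbers $y^-\le y^0\le y^+<y^-+\Theta$. For each integer $k$, it sends $[y^-,y^+]+k\Theta$ to $y^0+k\Theta$, and it fixes all other numbers. We write $[y^-,y^+]\to y^0$. A collapse is nondecreasing and commutes with the addition of $\Theta$.

**Lemma 5.1** *Consider an array of $N$ numbers and a sequence of $N'$ operations, each of which applies a collapse with period $\Theta$ to all entries in an interval of indices. The final array can be computed in $\tilde O(N+N')$ time.*

*Proof* Build a balanced binary tree on the indices. Each operation splits into $O(\log N)$ operations on nodes. Each node stores a list of *records* in a search tree. A record at the root holds a value. Every other record points to a record at the parent, and its value is the value of that record plus a stored multiple of $\Theta$. Each array entry points in the same way to a record at its leaf. We maintain that the values in each list satisfy

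$$y_1\le\dots\le y_k\le y_1+\Theta. \tag{6}$$

Initially, every entry has a record at its leaf and at each ancestor, with the value of the entry reduced modulo $\Theta$.

To apply a collapse at a node $I$, create a record with value congruent to $y^0$ at $I$ and at each of its ancestors. Each points to the new record above it. Choose their offsets and list positions so that (6) holds. The old records of $I$ with values in $[y^-,y^+]+\Theta\mathbb Z$ form $O(1)$ runs, which we find by binary search. Remove them from the list and redirect them to the new record of $I$, with offsets that give them their collapsed values.

This applies the collapse to all records and entries below $I$, and changes no value outside the subtree of $I$. The lists below $I$ still satisfy (6), because a collapse is nondecreasing and commutes with the addition of $\Theta$. We keep the redirections in a union–find structure with offsets, so a value can be read in $\tilde O(1)$ amortized time. Every record is removed at most once, and $\tilde O(N+N')$ records are created. □

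The next lemma divides the procedure into blocks and balances work inside blocks against work between them. Blocks were used for a similar purpose in dynamic interval scheduling by Gawrychowski and Pokorski (2022).

**Lemma 5.2** *For every power of two $g\le n$, one can construct in $\tilde O(ng)$ time a list $\Gamma_g$ of $O(ng\log n)$ integer polynomials $F(t)r-G(t)$, with $\deg F\le1$ and $\deg G\le3$, that has the following property. Let $N$ points be given on an arc $r=q(t)$, where $\deg q\le2$. Suppose that $e$ members of $\Gamma_g$ have nonconstant sign on the arc. Then the feasibility of all $N$ points can be decided in $\tilde O(n+e+Nn/g)$ time.*

*Proof* The procedure is an expression tree with $O(n)$ nodes, which are initial tokens, binary merges and unary moves. Decompose it into heavy paths (Sleator and Tarjan 1983). Each merge has one *side subtree* off its path. Let the *mass* of a node be one plus the size of its side subtree, if it has one. Every node lies in $O(\log n)$ side subtrees, so the total mass is $O(n\log n)$.

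Call a node *big* if its mass exceeds $g$. Divide the other nodes of each path greedily into *blocks* of consecutive nodes with total mass at most $g$. A path of mass at most $g$ is *small* and forms one block. The remaining paths contain $\tilde O(n/g)$ blocks and big nodes altogether. The side subtree of a node in a block consists of small paths.

*Keys.* We assign to each node some functions of $(t,r)$, called keys.

- An initial token has its coordinate as a *token key*.
- A move from $v$ to $v'$ has the token key $D_v$ and the *threshold key* $D_{v'}$.
- A merge at $v$ has the token key $y$ and the threshold key $2D_v-y$ for each token $y$ that can be created in its side subtree.

The number of keys of a node is at most twice its mass. The order of two keys is determined by the signs of $O(1)$ polynomials of the stated form. These are the weights involved and the possible differences of the keys with denominators cleared. Let $\Gamma_g$ list these polynomials for every pair of keys in a common block. Then $|\Gamma_g|=O(ng\log n)$.

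Sort the given points by $t$. In each block, order the keys by value. Break ties by putting threshold keys first, and then by a fixed numbering. We maintain this order through the points by adjacent swaps, as in a kinetic sorted list (Basch et al. 1999). For each adjacent pair, root finding and binary search give the next point at which it is out of order. A pair is swapped $O(1)$ times, and only if one of its polynomials has nonconstant sign. There are thus $O(e)$ swaps in all blocks together, and they are found in $\tilde O(n+e)$ time.

*Nodes as collapses.* Consider a block with $\nu-1$ keys. A token created in the block or in one of its side subtrees gets the rank of its token key. A token that enters from earlier on the path gets the half-integer rank just after all keys that do not exceed its coordinate. If $k$ facilities have been opened on the path, encode a supply of rank $\varrho$ as $\varrho+2k\nu$, and a demand as $\varrho+(2k+1)\nu$.

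Let $a$ and $b$ be the ranks of the token key and threshold key currently used by a node. By the two rules, the node acts as the following collapse with period $2\nu$:

$$\begin{array}{ll}
\text{merge with a supply from the side:}&[a,\ \nu+b]\to a,\\
\text{merge with a demand from the side:}&[b,\ \nu+a]\to\nu+a,\\
\text{move:}&[\nu+b,\ 2\nu+a]\to2\nu+a.
\end{array}$$

The last map does not alter the coordinate of an arriving supply, since that coordinate is at least $D_v$.

From one point to the next, the collapse of a node changes only if one of its keys is swapped or its side token changes. We can therefore evaluate a block by Lemma 5.1. The array is indexed by the points. We take the nodes in path order, with one operation for each interval of points on which the collapse of the node is constant. Two passes through the swaps convert tokens into ranks and back.

*Running time.* Process the paths from the bottom up. The output of a small path can change only at a swap in its subtree. We evaluate it only at the first point and at these swaps, and store its output as a step function. Each swap is charged $O(\log n)$ times, so the small paths take $\tilde O(n+e)$ time. The same bound covers the changes of side tokens in all other blocks. Those blocks and the big nodes are evaluated at all $N$ points, which adds $\tilde O(Nn/g)$ time. Finally, we sum the numbers of opened facilities over the paths, add one where the last token is a demand, and compare with $p$. □

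## 6 Algorithm for the dynamic robust vertex p-center location problem

We never construct $f^*$. Instead, we test whether a given piecewise quadratic function $Q$ lies below it. The graph of $Q$ may cross the parabolas $r=w_v(t)d^t(v,x)$ very often. We will see that most crossings go in the same direction over long stretches, and so need no separate test.

Let $\Pi$ be the list of these $n^2$ parabolas. A member $Fr-G$ of a list $\Gamma_g$ with $F\not\equiv0$ defines the graph $r=G(t)/F(t)$. We call these graphs and the members of $\Pi$ *curves*. Curves are always counted with multiplicity.

**Lemma 6.1** *Let $1\le c\le n$. Let $Q$ be continuous on $[l,u]$ and consist of $O(c^2\log n)$ pieces of degree at most two, whose rational coefficients have $O(\beta+\log n)$ bits. Suppose that no piece lies on a curve. Then one can decide whether $Q(t)\le f^*(t)$ for all $t$ in $\tilde O(cn^2)$ expected time.*

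*Proof* We look for a feasible point on the graph of $Q$. Feasibility is an open condition, so finitely many values of $t$ may be ignored.

*Step 1: sampling.* We use random sampling in the manner of Clarkson (1987). From the curves of each list $\Gamma\in\{\Pi,\Gamma_1,\Gamma_2,\Gamma_4,\dots\}$, draw $\lceil Cc\ln n\rceil$ independently and uniformly, where $C$ is a large constant. Cut $[l,u]$ at the breakpoints of $Q$, at the zeros of the sampled denominators, and at the intersections of distinct sampled curves. This gives $\tilde O(c^2)$ open intervals, called *slabs*. Over a slab the sampled curves are ordered as $\gamma_1\le\dots\le\gamma_s$, and any two are equal or disjoint. Here $s=\tilde O(c)$. Put $\gamma_0=-\infty$ and $\gamma_{s+1}=+\infty$.

With probability $1-n^{-\Omega(C)}$, the following holds for every slab, every list $\Gamma$ and all $i<i'$:

$$\text{the open strip between }\gamma_i\text{ and }\gamma_{i'}\text{ meets at most }(i'-i)|\Gamma|/c\text{ curves of }\Gamma. \tag{7}$$

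Indeed, all possible strips belong to a set of size $n^{O(1)}$ that is fixed before sampling. If a strip meets more than $j|\Gamma|/c$ curves of $\Gamma$, then the expected number of draws meeting it exceeds $Cj\ln n$. By Chernoff's bound, fewer than $j$ draws meet it with probability at most $n^{-C/8}$. A union bound gives (7). The procedure below is always correct and always polynomial, so we may assume (7) in its analysis.

For a slab $J$, let $Y_J$ count the pairs of a parabola in $\Pi$ and a sampled curve that are distinct and meet over $J$. Let $Z_J$ count the members of the lists $\Gamma_g$ for which $F$ has an isolated zero in $J$, or $F\equiv0$ and $G$ has an isolated zero in $J$. Then

$$\sum_JY_J=\tilde O(cn^2),\qquad\sum_JZ_J=\tilde O(n^2). \tag{8}$$

We compute all pairs counted by the $Y_J$ and sweep the slabs from left to right. During the sweep, we group the parabolas that differ from all sampled curves by the number of sampled curves below them. A parabola and a sampled curve change order $O(1)$ times, so this costs $\tilde O(cn^2)$ time.

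*Step 2: regular parabolas.* Fix a slab $J$. If a point of the graph of $Q$ is on no sampled curve, let its *height* be the number of sampled curves below it. Let the least height $h_-$ and the greatest height $h_+$ over $J$ be attained at times $t_-$ and $t_+$. They can be found in $\tilde O(c)$ time.

Call $\pi\in\Pi$ *active* at $t$ if $\pi(t)<Q(t)$. The feasibility of $(t,Q(t))$ depends only on the set of active parabolas, and is preserved when this set grows. Call $\pi$ *regular* if it is inactive at $t_-$ and active at $t_+$.

Since $Q-\pi$ has degree at most two on $J$, either the active times or the inactive times of $\pi$ form an interval. Suppose that $t_-\le t_+$, the other case being symmetric. As $t$ increases, a regular parabola can then only become inactive before $t_-$, only become active between $t_-$ and $t_+$, and only become inactive after $t_+$. Thus the set of active regular parabolas is monotone on each of these three parts of $J$.

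*Step 3: the other parabolas.* Mark the indices $h_-$ and $h_++1$, and all indices between them of the form $h_-+2^k$ or $h_++1-2^k$ with $k\ge0$. Cut the graph of $Q$ over $J$ at $t_-$, at $t_+$, and wherever it meets a curve with a marked index. This leaves $O(\log n)$ open arcs. Each arc lies in the strip between $\gamma_i$ and $\gamma_{i'}$ for consecutive marked indices $i<i'$. Put

$$j=\min\{i-h_-,\ h_++1-i'\},\qquad\bar j=\max\{1,j\}.$$

The choice of the marks gives $i'-i\le\bar j$.

Let $\pi$ be a nonregular parabola that meets the arc. If $\pi$ is active at $t_-$, then it crosses $\gamma_{h_-+1},\dots,\gamma_i$ over $J$. Otherwise it is inactive at $t_+$, and it crosses $\gamma_{i'},\dots,\gamma_{h_+}$ over $J$. In both cases it crosses at least $j$ sampled curves.

If $j\ge1$, there are therefore at most $Y_J/j$ such parabolas, and we find them by scanning the $Y_J$ pairs. If $j=0$, there are at most $n^2/c$ by (7). Each of them either occurs in one of the $Y_J$ pairs or stays between $\gamma_i$ and $\gamma_{i+1}$ throughout $J$. The sweep of Step 1 supplies those of the second kind.

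Cut the arc where it meets these parabolas. On each resulting piece the whole active set is monotone. It is therefore enough to test two points of the piece, one near each end. We choose them at rational times that are closer to the ends than the separation bound. The number of test points on the arc is $N=O(1+Y_J/j)$ if $j\ge1$, and $N=O(n^2/c)$ if $j=0$.

*Step 4: testing.* Apply Lemma 5.2 to the arc, with $g$ the largest power of two not exceeding $\max\{1,n/\bar j\}$. A member of $\Gamma_g$ with nonconstant sign on the arc is either counted by $Z_J$ or defines a curve that meets the strip. Since $\bar j=\tilde O(n)$, (7) gives

$$e\le Z_J+\bar j\,|\Gamma_g|/c=Z_J+\tilde O(n^2/c).$$

Also $n/g=O(\bar j)$, so $Nn/g=\tilde O(Y_J+n^2/c)$. As $c\le n$, the slab takes $\tilde O(n^2/c+Y_J+Z_J)$ time in total. Summing over the $\tilde O(c^2)$ slabs and using (8) proves the lemma. □

Now fix $\rho>0$. For $v\in V$ and $t\in[l,u]$, define the *ball*

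$$\mathcal B(v,t)=\{x\in V:\ w_v(t)d^t(v,x)\le f^*(t)+\rho\}.$$

Since $f^*\ge0$, each ball is a subtree that contains $v$. We have $R(X)\le\rho$ exactly when $X$ meets every ball.

A smallest set meeting a family of subtrees is found by a classical greedy rule (see Gavril 1972). Visit the vertices from the bottom up, and select $x$ if it is the top vertex of a ball that is not yet met. If two subtrees intersect, then one contains the top of the other. The balls that cause selections are therefore pairwise disjoint, and the selected set is smallest.

We implement this rule with Lemma 6.1. Let $T_x$ denote the vertex set of the subtree rooted at $x$.

**Algorithm 1:** Find a smallest set $X$ that meets all balls for a given $\rho$.

1. Set $X=\emptyset$. Process the heavy paths of $T$ so that each path comes after all subtrees hanging from it.
2. Let the current path be $x_1,\dots,x_k$ from bottom to top. Set $i=0$ and $T_{x_0}=\emptyset$.
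3. For $j>i$, let $V_j=T_{x_j}\setminus T_{x_i}$. Let $X_j$ consist of $X\cap V_j$, the vertex $x_i$ if $i>0$, and the parent of $x_j$ if it exists. Say that $j$ *passes* if $X_j\ne\emptyset$ and
$$Q_j(t):=\max_{v\in V_j}w_v(t)d^t(v,X_j)-\rho\le f^*(t)\quad\text{for all }t\in[l,u].$$
4. Find the least $j>i$ that fails. To do so, test the largest $j$ with $|V_j|\le2^h$ for $h=0,1,\dots$, until a test fails or $j=k$ passes. After a failure, use binary search.
5. If there is such a $j$, add $x_j$ to $X$, set $i=j$ and go to 3. Otherwise continue with the next path.

We use only values $\rho$ that are odd multiples of $2^{-b}$, for a sufficiently large $b=O(\beta+\log n)$. Then no piece of $Q_j$ lies on a curve. Indeed, a piece has the form $\pi-\rho$ with $\pi\in\Pi$. An identity $\pi-\rho=G/F$ would make $\rho F$ an integer polynomial, which is impossible when $2^b$ exceeds the absolute values of the coefficients of $F$.

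**Lemma 6.2** *For such a $\rho$ with $O(\beta+\log n)$ bits, Algorithm 1 carries out the greedy rule in $\tilde O(n^3)$ expected time.*

*Proof* At line 3, all balls inside $T_{x_i}$ or inside a subtree hanging from the path are already met. If $i>0$, then $x_i\in X$. Since balls are connected, the unmet balls inside $T_{x_j}$ are exactly the balls $\mathcal B(v,t)$ with $v\in V_j$ that avoid $X_j$. Thus $j$ fails if and only if $T_{x_j}$ contains an unmet ball. Failure is therefore monotone in $j$, and the least failing index gives the next vertex selected by the greedy rule.

Let $c=|V_j|$. Since $|X_j|\le c+2$, the function $Q_j$ is an upper envelope of $O(c^2)$ parabolic arcs. By Lemmas 2.2 and 6.1, the test takes $\tilde O(cn^2)$ expected time.

Let $j^*$ be the index found in line 4, or $k$ if no index fails. That line makes $O(\log n)$ tests, each with $c\le2|V_{j^*}|$. The sets $V_{j^*}$ of one heavy path are disjoint, and each vertex lies below the tops of $O(\log n)$ heavy paths. The values of $c$ therefore sum to $O(n\log^2n)$. □

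It remains to search for the best $\rho$.

**Theorem 6.3** *Let $T$ be a dynamic tree with $n$ vertices and integer data of at most $\beta$ bits. For any $p$, an optimal solution of the dynamic minmax regret vertex $p$-center problem can be found in $n^3(\beta+\log n)^{O(1)}$ expected time. The algorithm is always correct, and it also decides whether $R^*=0$.*

*Proof* The functions $f(X,\cdot)$ and $f^*$ are continuous and consist of pieces of members of $\Pi$. Thus $R(X)$ is attained at $l$, at $u$, at an intersection of two distinct members of $\Pi$, or at the extremum of a difference of two members. By the separation bound, we can choose $b=O(\beta+\log n)$ so that any two distinct numbers among $0$ and the values $R(X)$ differ by more than $2^{1-b}$.

All regrets are at most $2^{O(\beta+\log n)}$. Using $O(\beta+\log n)$ runs of Algorithm 1, binary search finds the least positive odd multiple $\rho$ of $2^{-b}$ for which the returned set $X$ has at most $p$ vertices. Then

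$$R^*\le R(X)\le\rho\le R^*+2^{1-b},$$

so $R(X)=R^*$. Moreover, $R^*=0$ exactly when $\rho=2^{-b}$. □

## 7 Conclusion

We considered the minmax regret $p$-center location problem on trees with linear vertex weights and edge lengths, where $p$ is part of the input. For coefficients of $O(\log n)$ bits, the vertex problem is solvable in $n^3(\log n)^{O(1)}$ expected time, and under SETH it is not solvable in $O(n^{3-\varepsilon})$ time. The same conditional lower bound holds for the optimal value of the absolute problem. Unconditionally, the optimal value function of the vertex problem can have $\Omega(n^3)$ breakpoints with three facilities and unit weights.

Several questions remain for further research. We have no matching algorithm for the absolute problem. Our clock uses many facilities and varying weights, so smaller exponents may be possible for fixed $p$ or for constant weights. Finally, the largest possible number of breakpoints of $f^*$ lies between $\Omega(n^3)$ and $O(n^4)$.
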